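# Rounding the Error-Free Covariate in Nonparametric Regression with Validation Data: Sharp Rates and the Benefit of Dithering

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric regression with validation data, some covariates are usually taken to be exact. We ask what is lost when such a covariate is recorded on a grid of width $\tau$. Under link, source and Hölder conditions, we find the exact order $\tau^\theta$ of the worst-case identification error at an interior value of a scalar covariate, for every bounded, grid-invariant recording rule. The ill-posedness due to the mismeasured covariate can amplify the rounding error, even for a known error law that is affine in the rounded covariate. In the range where this amplification determines $\theta$, adding uniform noise before rounding strictly increases $\theta$. For mildly ill-posed problems with a sufficiently smooth error law, we also give an estimator that attains the minimax rate jointly in $\tau$ and both sample sizes.

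## 1. Introduction

Let a response $Y$ depend on two covariates through

$$Y=g(X,Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=E(\varepsilon\mid W,Z)=0, \tag{1}$$

where $W$ is a surrogate for $X$ and no error model is specified. In [1], $g(\cdot,z)$ is estimated from $N$ primary observations of $(Y,W,Z)$ and $n$ independent validation observations of $(X,W,Z)$. The method solves a separate ill-posed equation for each $z$, which is possible because $Z$ is exact.

In practice a covariate such as age is free of error but rounded. The data then determine only averages of these equations over short intervals of $z$. How finely must $Z$ be recorded, and does the manner of rounding matter?

Suppose that $g$ has smoothness $s$ in $z$ and source index $\beta$ in $x$, and that the error law satisfies a link condition and is sufficiently smooth in $z$. We show that rounding to the nearest multiple of $\tau$ leaves a worst-case error of exact order

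$$\tau^{\min\{s,\ (s+1)\beta/(\beta+1)\}}.$$

This equals the interpolation error $\tau^s$ if and only if $\beta\ge s$. If $\beta<s$, adding $k-1$ independent uniform variables of width $\tau$ to $Z$ before rounding reduces the order to

$$\tau^{s(s+k)/(s+k-1+s/\beta)}.$$

Theorem 3.1 gives the exponent for every smoothness $r\ge1$ of the error law in $z$.

Work on inverse problems with an exogenous covariate [1]–[3] takes that covariate to be exact. One could treat rounding as an arbitrary perturbation of the two sides of the equation, as in work on noisy operators [4] and misspecification [5]. The usual stability estimate then gives the exponent $\min(r,s)\beta/(\beta+1)$. Our exponent is always strictly larger and cannot be improved.

Rounding has been studied for moments and regression coefficients [6], densities [7] and treatment effects [8]. Aliasing also appears in gridded spatial regression [9]. Adding noise before rounding, called dithering, is a classical way to make the moments of the rounding error independent of the signal [10], and it is used for quantized linear regression in [11]. We know of no earlier result on how rounding one covariate interacts with the ill-posedness caused by another.

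Section 2 constructs the estimator, Section 3 states the results, and Section 4 tabulates some exponents. Section 5 lists the limitations. All proofs are in the Appendix.

## 2. Description of the Estimator

Let $(X,W,Z)$ have density $f$ on $[0,1]^3$. On $H=L_2([0,1])$ define

$$(T_z\varphi)(w)=\int\varphi(x)f(x,w,z)\,dx,\qquad g_z=g(\cdot,z).$$

Let $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos\{\pi(j-1)x\}$ for $j\geq2$. Write $\phi^J=(\phi_1,\dots,\phi_J)^{\mathsf T}$, and let $\Pi_J$ be the projection on the span $H_J$ of these functions. We identify $H_J$ with $\mathbb R^J$.

In both samples $Z$ is replaced by a recorded value $V\in\tau\mathbb Z$, where $1/\tau$ is an integer and

$$P(V=\tau j\mid Y,X,W,Z)=\kappa_j(Z),\qquad \kappa_j(z)=\kappa(z/\tau-j). \tag{2}$$

The *recording rule* $\kappa\ge0$ is a fixed, known, measurable function with compact support and $\sum_j\kappa(t-j)=1$. This covers $V=\tau\,\mathrm{round}(Z/\tau+U)$ for every bounded independent $U$.

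The *order* $k$ of the rule is the least $i\ge1$ for which

$$\mu_i(t)=\sum_j(j-t)^i\kappa(t-j)$$

is not almost everywhere constant. Thus $k$ is the first conditional moment of $V-Z$ that depends on $Z$.

Put $\hat\kappa(\xi)=\int\kappa(t)e^{\mathrm i\xi t}dt$. Computing the Fourier coefficients of $\mu_i$ shows that $k$ is the smallest order of the zeros of $\hat\kappa$ on $2\pi\mathbb Z\setminus\{0\}$. This is the Strang–Fix order [12]. It is finite because $\hat\kappa$ is entire and $\hat\kappa(0)=1$.

If $U$ is a sum of $k-1$ independent uniform variables on $[-1/2,1/2]$, then $\hat\kappa(\xi)=\{\sin(\xi/2)/(\xi/2)\}^k$ and the order is $k$. Ordinary rounding has $k=1$, and stochastic rounding has $k=2$.

By (1) and (2), for $\varphi,\psi\in H$,

$$
\begin{aligned}
E[Y\psi(W)1\{V=\tau j\}]&=\int_0^1\kappa_j(z)\langle T_zg_z,\psi\rangle\,dz,\\
E[\varphi(X)\psi(W)1\{V=\tau j\}]&=\int_0^1\kappa_j(z)\langle T_z\varphi,\psi\rangle\,dz.
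\end{aligned}\tag{3}
$$

We therefore need to replace weight functions of $Z$ by weight functions of $V$. Two local operators do this. Let $d=\lceil r\rceil+\lceil s\rceil$, where $r$ and $s$ are the smoothness orders of Section 3.

On $[\tau j,\tau(j+1))$, let $RF$ be the polynomial $p$ of degree at most $d$ with $\int\kappa_{j+l}\,p=\int\kappa_{j+l}F$ for $l=0,\dots,d$. It exists and is unique, because $p\mapsto\int\kappa(t)p(\cdot+\tau t)dt$ is a bijection on these polynomials. Hence

$$RF(z)=\sum_j b(z/\tau-j)\,\tau^{-1}\!\int\kappa_jF$$

for a bounded, compactly supported $b$ that does not depend on $\tau$.

Next choose a polynomial $\omega$ on $[-1,1]$ with $\iint\kappa(x)\omega(t)(t-x)^i\,dt\,dx=1\{i=0\}$ for $0\le i<k$. This is a triangular system for the moments of $\omega$. Define

$$QG=\sum_j\kappa_j\int_{-1}^1\omega(t)G(\tau j+\tau t)\,dt,$$

$$G^\sharp(\tau j)=\int_{-1}^1\omega(t)G(\tau j+\tau t)\,dt+\tau^{-1}\!\int(G-QG)(z)\,b(z/\tau-j)\,dz .$$

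Substitution gives the identity

$$\mathcal L_G(F):=\sum_jG^\sharp(\tau j)\int\kappa_jF=\int GF-\int(G-QG)(F-RF). \tag{4}$$

The error is a product of two approximation errors, as in the Boolean sums of approximation theory [13].

Fix $z_0\in(0,1)$, integers $J\le L$, and bandwidths $h_n,h_N$. For integers $0\le l,l'<r$, take bounded functions $K_l$ supported in $[-1,1]$ with $\int K_l(t)t^{l'}dt=1\{l=l'\}$. Put $U_l(z)=h_n^{-1}K_l\{(z-z_0)/h_n\}$. From the validation sample form the $L\times J$ matrix polynomial

$$\hat P_z=\sum_{0\le l<r}\Big(\frac{z-z_0}{h_n}\Big)^l\,\frac1n\sum_{i=N+1}^{N+n}U_l^\sharp(V_i)\,\phi^L(W_i)\phi^J(X_i)^{\mathsf T}.$$

Let $K\in C_c^\infty(-1,1)$ satisfy $\int K(t)t^ldt=1\{l=0\}$ for $0\le l<s$. Write $K_h=h^{-1}K(\cdot/h)$ and $P^\dagger=(P^{\mathsf T}P)^{-1}P^{\mathsf T}$. The estimator of $g_{z_0}$ is

$$\hat g=\frac1N\sum_{i=1}^N\hat G^\sharp(V_i)\,\phi^L(W_i)Y_i\in H_J,\qquad \hat G_z=K_{h_N}(z-z_0)\hat P_z^\dagger. \tag{5}$$

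We set $\hat g=0$ if $\hat P_z$ has rank below $J$ for some $|z-z_0|\le h_N$.

## 3. Theoretical Properties

Fix $r,s\ge1$ and $\beta>0$. Fix a sequence $1=\lambda_1\ge\lambda_2\ge\dots>0$ with $\sum\lambda_j<\infty$ and $\inf\lambda_{j+1}/\lambda_j>0$. Both $j^{-a}$ with $a>1$ and geometric sequences qualify. Define $\Lambda\phi_j=\lambda_j\phi_j$.

For a function $F$ of $z\in[0,1]$ with values in a Banach space, $\|F\|_{C^s}\le B$ means that its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$, and that the last is Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

Let $\mathcal P$ consist of the laws satisfying (1) and the following conditions for all $z$, $\varphi\in H$ and $L\geq1$.

**(A1)** $f\le B$ and $E(Y^2\mid W,Z)\le B$.

**(A2)** $B^{-1}\|\Lambda\varphi\|\le\|T_z\varphi\|\le B\|\Lambda\varphi\|$ and $\|(I-\Pi_L)T_z\|\le B\lambda_L$.

**(A3)** $\|\Lambda^{-\beta}g_z\|\le B$.

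**(A4)** $\|T\|_{C^r}\le B$ in operator norm, and $\|g\|_{C^s}\le B$ in $H$.

Throughout, $B\geq1$ is fixed and sufficiently large in terms of $r,s,\beta,\kappa$ and $(\lambda_j)$. The first part of (A2) is the usual link condition [14]. Assumption (A3) is the Hilbert-scale version of the source condition $g_z\in\Psi_\beta$ in [1]. Unlike [1], we impose (A2), and we assume that $g$ itself is smooth in $z$.

Call two laws *indistinguishable* if they give the same law of $(Y,W,V)$ and the same law of $(X,W,V)$. The identification error is

$$\mathcal D(\tau)=\sup\{\|g_{z_0}-\tilde g_{z_0}\|:\ g,\tilde g\text{ belong to indistinguishable laws in }\mathcal P\}.$$

Let $\gamma=\min\{r,s\}$, $\sigma=\min\{s,r\beta\}$ and

$$\theta=\sigma\min\Big\{1,\ \frac{\gamma+k}{\sigma+\sigma/\beta+k-1}\Big\}. \tag{6}$$

**Theorem 3.1.** *Under (A1)–(A4), for every recording rule of order $k$ and every $z_0\in(0,1)$,*

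$$\mathcal D(\tau)\asymp\tau^\theta\qquad(\tau\to0).$$

*If $r\ge s$, the lower bound is attained by pairs of laws with the same density $f$.*

The next statement is read off from (6).

**Corollary 3.1.** *If $\gamma+1\ge\sigma(1+1/\beta)$, then $\theta=\sigma$ for every rule. Otherwise $\theta$ is strictly increasing in $k$ and tends to $\sigma$, but no fixed rule of the form (2) attains $\sigma$. When $r\ge\max\{s,s/\beta\}$, the second case occurs exactly when $\beta<s$.*

The least favourable density in Theorem 3.1 depends on $\tau$. In the following case a single density is almost as unfavourable.

**Proposition 3.1.** *Let $\lambda_j=j^{-a}$ with $a>1$, let $\beta<s$, and let $r\ge\max\{s,s/\beta\}$. There is one density $f$, affine in $z$, such that for every small $\tau$, two indistinguishable laws in $\mathcal P$ with this density satisfy*

$$\|g_{z_0}-\tilde g_{z_0}\|\ge c\,\tau^\theta\{\log(1/\tau)\}^{-a}.$$

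For finite samples, put $\nu=2+(2a+1)/(a\beta)$ and

$$\delta=N^{-1/(\nu+1/s)}+n^{-1/\{\nu+(\beta+1)/(\beta r)\}}+\tau^\theta. \tag{7}$$

**Theorem 3.2.** *Assume (A1)–(A4) with $\lambda_j=j^{-a}$, $a>1$, $a\beta>1/2$ and $r\ge s(1+1/\beta)$. Let $N,n\to\infty$ and $\tau\to0$ at arbitrary relative speeds.*

*(i) Take $J=\lceil\delta^{-1/(a\beta)}\rceil$, $L=\lceil(4B^2)^{1/a}J\rceil$, $h_N=\delta^{1/s}$ and $h_n=\delta^{(\beta+1)/(\beta r)}$. Then estimator (5) satisfies $\|\hat g-g_{z_0}\|=O_P(\delta)$ uniformly over $\mathcal P$.*

*(ii) There is $c>0$ such that, eventually, every estimator $\check g$ satisfies*

$$\sup_{\mathcal P}P(\|\check g-g_{z_0}\|\ge c\delta)\ge c.$$

## 4. Numerical Illustration

Table 1 evaluates (6) and involves no simulation. An identification error of order $\delta$ requires on the order of $\delta^{-1/\theta}$ grid points.

**Table 1.** Exponent of $\tau$ for $s=2$ and $r\ge6$.

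| $\beta$ | General perturbation bound | Ordinary rounding, $k=1$ | Stochastic rounding, $k=2$ | Triangular dither, $k=3$ |
|---|---|---|---|---|
| 1/2 | 2/3 | 1 | 8/7 | 5/4 |
| 1 | 1 | 3/2 | 8/5 | 5/3 |
| 2 | 4/3 | 2 | 2 | 2 |

The mechanism is easiest to see for $k=1$. The function $g$ may contain an oscillation of height $\tau^s$ with mean zero in every cell. Since $T_z$ changes by order $\tau$ across a cell, this oscillation leaves a trace of size $\tau^{s+1}$ in the cell averages. The trace can imitate a component of $g$ that is smooth in $z$, rough in $x$, and of size $\tau^{(s+1)\beta/(\beta+1)}$. Dithering weakens the trace.

## 5. Discussion

Under (A1)–(A4), the recording rule affects the order of the identification error only through the integer $k$. The results are worst-case statements at an interior point, and particular error laws may behave better. Theorem 3.2 needs more smoothness of the error law than Theorem 3.1, and its tuning parameters depend on the class. We do not treat their data-driven choice.

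## Appendix

Constants $c,C$ do not depend on $\tau,N,n$ or the law in $\mathcal P$. Call $F$ *invisible* if $\int_0^1\kappa_jF=0$ for all $j$. For such $F$ we have $\mathcal L_G(F)=0$, and $RF=0$ away from the boundary.

**Lemma A.1.** *For almost every $z$ at distance at least $C\tau$ from $\{0,1\}$,*

$$\|(F-RF)_z\|\le C\inf_{\deg p\le d}\ \sup_{|t-z|\le C\tau}\|F_t-p_t\|,$$

$$\|(G-QG)_z\|\le C\inf_{\deg p<k}\ \sup_{|t-z|\le C\tau}\|G_t-p_t\|.$$

*Proof.* Both operators are bounded in the supremum norm and use only values within distance $C\tau$. So it suffices to show that they reproduce the stated polynomials. For $R$ this is the definition. For $i<k$ the constant $\mu_i$ equals its mean $\int(-x)^i\kappa(x)dx$. Hence, for $\deg p<k$,

$$Qp(z)=\iint\kappa(x)\omega(t)\,p(z-\tau x+\tau t)\,dt\,dx=p(z).\qquad\square$$

Given $J$, write $\lambda=\lambda_J$, and let $L$ be the least integer with $\lambda_L\le\lambda/(4B^2)$. Put $D_z=\Pi_LT_z\Pi_J$. A $J\times L$ matrix acts on $H$ through $\Pi_L$. By (A2) and (A3),

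$$\|(I-\Pi_J)g_z\|\le B\lambda^\beta,\qquad\|T_z(I-\Pi_J)g_z\|\le B^2\lambda^{1+\beta}. \tag{8}$$

**Lemma A.2.** *Let $h\ge\tau$, and let $z_0$ be at distance at least $Ch$ from $\{0,1\}$. Let $P$ be an $L\times J$ matrix polynomial of degree less than $r$ with*

$$\sup_{|z-z_0|\le h}\|P_z-D_z\|\le\lambda/(4B). \tag{9}$$

*Put $G_z=K_h(z-z_0)P_z^\dagger$. Then $\|\Lambda G^{(i)}\|\le Ch^{-1-i}$ for $i\le k$, $\|\Lambda G^\sharp\|\le C/h$, and*

$$\|\mathcal L_G(F)\|\le\frac{C}{\lambda h}\int_{|z-z_0|\le Ch}\|F_z\|\,dz. \tag{10}$$

*Moreover, if $\eta$ takes values in $H_J$ and $\|\eta\|_{C^s}\le2B$, then*

$$\|\mathcal L_G(P\eta)-\eta_{z_0}\|\le C\big(h^s+\lambda^{-1}\tau^{s+k}h^{1-k}\big). \tag{11}$$

*The constants do not depend on $J$, $h$ or $z_0$.*

*Proof.* On $H_J$ we have $\|\Lambda\varphi\|\ge\lambda\|\varphi\|$. By (A2) and (9), the singular values of $S_z=P_z\Lambda^{-1}$ lie in $[1/(2B),2B]$ for $|z-z_0|\le h$. Markov's inequality for polynomials gives $\|S^{(i)}\|\le Ch^{-i}$ there. Since $\Lambda P^\dagger=(S^{\mathsf T}S)^{-1}S^{\mathsf T}$, the derivative bounds follow.

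The bound on $G^\sharp$ follows from its definition. As $G^\sharp(\tau j)$ vanishes unless $|\tau j-z_0|\le Ch$, we also obtain (10).

For (11), note first that $\int GP\eta=\int K_h(z-z_0)\eta_z\,dz=\eta_{z_0}+O(h^s)$. Let $E_z=P_z-P_{z_0}$. By (9), the Lipschitz continuity of $D$, and the bounded degree of $E$,

$$\|E_z^{(i)}\|\le C(h+\lambda)h^{-i}\qquad(|z-z_0|\le Ch).$$

The remainder in (4) equals

$$\int\{GP_{z_0}-Q(GP_{z_0})\}(\eta-R\eta)+\int(G-QG)\{E\eta-R(E\eta)\}.$$

Since $GP_{z_0}=K_h(\cdot-z_0)I-GE$, its $k$th derivative is $O\{h^{-1-k}(1+h/\lambda)\}$. Apply Lemma A.1 with the local Taylor polynomial of $\eta$, and then with $E$ times that polynomial. This gives

$$\|\eta-R\eta\|\le C\tau^s,\qquad\|E\eta-R(E\eta)\|\le C(h+\lambda)\tau^s.$$

Both integrals extend over an interval of length $O(h)$. By Lemma A.1 for $Q$, each is at most $C\tau^{s+k}h^{-k}(1+h/\lambda)$. Since $\tau\le h$, (11) follows. $\square$

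### Proof of Theorem 3.1: upper bound

In this proof and the next two, put $\delta=\tau^\theta$ and $h=\delta^{1/\sigma}$. By (6),

$$\tau\le h,\qquad h^s\le\delta,\qquad h^r\le\delta^{1/\beta},\qquad\tau^{\gamma+k}h^{1-k}\le\delta^{1+1/\beta}. \tag{12}$$

The last inequality is an equality when $\theta<\sigma$.

For a large constant $M$, let $J$ be the largest index with $\lambda_J\ge M\delta^{1/\beta}$. Then $\lambda\le CM\delta^{1/\beta}$. Let $P$ be the Taylor polynomial of $D$ at $z_0$, of degree $\lceil r\rceil-1$. On $|z-z_0|\le Ch$,

$$\|D_z-P_z\|\le Ch^r\le C\lambda/M. \tag{13}$$

So Lemma A.2 applies when $M$ is large.

Take two indistinguishable laws, and put $A=T-\tilde T$ and $\Delta=g-\tilde g$. By (3), both $A$ and $T\Delta+A\tilde g=Tg-\tilde T\tilde g$ are invisible. In particular, Lemma A.1 gives $\|A_z\|\le C\tau^r$ away from the boundary.

We first bound $\mathcal L_G(A\tilde g)$. Put $\bar g_z=\tilde g_z-\tilde g_{z_0}$, which is $O(h)$ for $|z-z_0|\le Ch$. Since $A\tilde g_{z_0}$ is invisible, (4) yields

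$$\mathcal L_G(A\tilde g)=\mathcal L_G(A\bar g)=\int GA\bar g+O(\lambda^{-1}\tau^{r+k}h^{1-k}).$$

Let $\Phi_z$ be the linear map sending a bounded operator $O$ to $G_zO\bar g_z$. Invisibility of $A$ gives

$$\int GA\bar g=\int(\Phi-Q\Phi)_z(A_z)\,dz.$$

Within distance $C\tau$ of a given $z$, replace $\bar g$ by its Taylor polynomial at $z$. The error is $O(\tau^s)$, the polynomial is $O(h)$, and its derivatives are $O(1)$. Lemma A.1 and Leibniz's rule give

$$\|\Phi-Q\Phi\|\le C(\lambda h)^{-1}(\tau^s+\tau^kh^{1-k}).$$

Hence, by (12),

$$\|\mathcal L_G(T\Delta)\|=\|\mathcal L_G(A\tilde g)\|\le C\lambda^{-1}(\tau^{r+s}+\tau^{r+k}h^{1-k})\le C\delta.$$

With $\eta=\Pi_J\Delta$, write

$$\mathcal L_G(T\Delta)=\mathcal L_G(P\eta)+\mathcal L_G\{(D-P)\eta\}+\mathcal L_G\{T(\Delta-\eta)\}.$$

By (8) and (10)–(13),

$$\|\Delta_{z_0}\|\le C_M\delta+\frac CM\sup_{|z-z_0|\le Ch}\|\Delta_z\|,$$

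where $C$ does not depend on $M$. Choose $M$ with $C/M\le1/2$.

The same inequality holds at every centre at distance at least $Ch$ from the boundary. Since $h\log(1/\delta)\to0$, we may iterate it $\lceil\log_2(1/\delta)\rceil$ times. As $\|\Delta_z\|\le2B$, this gives $\|\Delta_{z_0}\|\le(2C_M+2B)\delta$. $\square$

### Proof of Theorem 3.1: lower bound

We need two kinds of invisible function.

**Lemma A.3.** *There is a smooth 1-periodic $\Theta:\mathbb R\to\mathbb C$ with $1/2\le|\Theta|\le3/2$ such that $\Theta(z/\tau)$ is invisible for every $\tau$.*

*Proof.* The restrictions to $[0,1]$ of the functions $\kappa(\cdot-j)$ span a finite-dimensional space. Take a basis $(F_l)$ of it, and take $\chi_l\in C_c^\infty(0,1)$ with $\int F_l\chi_{l'}=1\{l=l'\}$. For an integer $m$, extend periodically the function

$$\Theta(t)=e^{2\pi\mathrm imt}-\sum_l\chi_l(t)\int_0^1F_l(x)e^{2\pi\mathrm imx}dx.$$

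It integrates to zero against every $F_l$, which gives invisibility cell by cell. For large $m$, the Riemann–Lebesgue lemma gives the bounds on $|\Theta|$. $\square$

**Lemma A.4.** *Suppose that $h\to0$ and $\tau/h\to0$. There are smooth complex functions $u$ and $v=\tau^kh^{1-k}e^{\mathrm iz/h}v_0$ such that, eventually:*

*(i) $u$ and $zu-v$ are invisible;*

*(ii) $|u^{(i)}|\le C_i\tau^{-i}$ and $|v_0^{(i)}|\le C_i$ for all $i\ge0$;*

*(iii) $|v_0(z_0)|\ge c$.*

*Proof.* Choose $\xi\in2\pi\mathbb Z\setminus\{0\}$ at which $\hat\kappa$ has a zero of order exactly $k$. For $t\in\{0,\xi\}$, define the commuting convolution operators

$$\mathcal A_t\psi(z)=\int\kappa(x)e^{\mathrm itx}\psi(z+\tau x)\,dx,\qquad\mathcal B_t\psi(z)=\int x\kappa(x)e^{\mathrm itx}\psi(z+\tau x)\,dx.$$

Take $\chi\in C_c^\infty(0,1)$ with $\chi(z_0)=1$, and put $\psi(z)=e^{\mathrm iz/h}\chi(z)$. Define

$$u=e^{\mathrm i\xi z/\tau}\mathcal A_0^2\psi-\mathcal A_0\mathcal A_\xi\psi,\qquad v=\tau(\mathcal B_\xi\mathcal A_0-\mathcal B_0\mathcal A_\xi)\psi.$$

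For small $\tau$ both are supported in $(0,1)$, and the bounds on $u$ are immediate. Substituting $z=\tau(j+x)$ gives

$$\tau^{-1}\!\int\kappa_ju=(\mathcal A_\xi\mathcal A_0^2\psi-\mathcal A_0^2\mathcal A_\xi\psi)(\tau j)=0.$$

Using this, we also get

$$\tau^{-1}\!\int\kappa_j\,zu=\tau(\mathcal B_\xi\mathcal A_0^2\psi-\mathcal B_0\mathcal A_0\mathcal A_\xi\psi)(\tau j)=(\mathcal A_0v)(\tau j)=\tau^{-1}\!\int\kappa_jv.$$

This proves (i).

Let $\Omega(t)=\hat\kappa(t)\hat\kappa'(\xi+t)-\hat\kappa'(t)\hat\kappa(\xi+t)$. It is bounded on $\mathbb R$, and

$$\Omega(t)/t^{k-1}\to\hat\kappa^{(k)}(\xi)/(k-1)!\ne0\qquad(t\to0).$$

Thus $|\Omega(t)|\le C|t|^{k-1}$. Writing $\chi(z)=\int\check\chi(t)e^{\mathrm itz}dt$, we find

$$v_0(z)=-\mathrm i\int(h/\tau)^{k-1}\,\Omega(\tau/h+\tau t)\,\check\chi(t)e^{\mathrm itz}dt.$$

The integrand is bounded by $C(1+|t|)^{k-1}|\check\chi(t)|$, and $\check\chi$ decays rapidly. This gives (ii). Dominated convergence gives (iii). $\square$

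For $l\ge1$, identify $\mathrm{span}(\phi_{2l},\phi_{2l+1})$ with $\mathbb C$, and write $\varphi_{[l]}$ for the corresponding coordinate of $\varphi$. Put $\bar\lambda_l=\lambda_{2l}$.

Each construction below specifies an operator $S_z$ on $\phi_1^\perp$ such that $S_z\phi_j$ has at most four nonzero coefficients, all $O(\lambda_j)$. For small $c$, therefore,

$$f(x,w,z)=1+c\sum_{j\ge2}\phi_j(x)(S_z\phi_j)(w) \tag{14}$$

is a density with values in $[1/2,3/2]$. Under it, $(W,Z)$ is uniform, $T_z\phi_1=\phi_1$, and $T_z=cS_z$ on $\phi_1^\perp$.

We always have $|g|\le1$, and we take $Y\in\{-1,1\}$ with $E(Y\mid X,W,Z)=g(X,Z)$. Then (1) and (A1) hold. By (3), two such laws are indistinguishable as soon as $T-\tilde T$ and $Tg-\tilde T\tilde g$ are invisible. Unspecified coordinates of $g$ and $\tilde g$ are zero.

*Case 1: $\theta=s$.* For both laws take $(S_z\varphi)_{[l]}=\bar\lambda_l\varphi_{[l]}$. Let $g_{[1]}=c\tau^s\Theta(z/\tau)$ and $\tilde g=0$.

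*Case 2: $\theta=r\beta$.* Choose $q$ with $\bar\lambda_q\asymp\tau^r$. For both laws use the operator of Case 1, with its $q$th coordinate multiplied by $\Theta(z/\tau)$. Let $g_{[q]}=c\bar\lambda_q^\beta$ and $\tilde g=0$.

In both cases (A2)–(A4) hold, $Tg$ is invisible by Lemma A.3, and $\|g_{z_0}\|\asymp\tau^\theta$.

*Case 3: $\theta<\sigma$.* Here $\tau/h\to0$, so Lemma A.4 applies. Choose $q\ge3$ with $\bar\lambda_q\asymp\delta^{1/\beta}$. Put $\rho(z)=1$ if $\sigma=s$, and $\rho(z)=e^{\mathrm iz/h}$ otherwise. For a complex function $\zeta$ with $|\zeta|\le1$, define $S^\zeta$ by

$$
\begin{aligned}
(S^\zeta_z\varphi)_{[1]}&=\varphi_{[1]},\\
(S^\zeta_z\varphi)_{[2]}&=\zeta(z)\varphi_{[1]}-\bar\lambda_q\rho(z)\varphi_{[q]},\\
(S^\zeta_z\varphi)_{[l+1]}&=\bar\lambda_l\varphi_{[l]}1\{l\ne q\}\qquad(l\ge2).
\end{aligned}
$$

The first two coordinates have total squared modulus comparable to $|\varphi_{[1]}|^2+\bar\lambda_q^2|\varphi_{[q]}|^2$. Together with $\bar\lambda_{l+1}\asymp\bar\lambda_l$, this gives (A2).

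If $\rho$ is not constant, then $\sigma=r\beta$ and $\bar\lambda_qh^{-r}\asymp1$. So the condition on $T$ in (A4) holds whenever $\zeta$ is bounded in $C^r$.

Put $y=\tau^\gamma v/(\bar\lambda_q\rho)$. By the equality in (12),

$$\sup|y|\le C\delta,\qquad|y(z_0)|\ge c\delta.$$

The $C^s$ norm of $y$ is $O(\delta h^{-s})=O(1)$ if $\sigma=s$. Otherwise it is $O(\delta)$, because $\rho$ cancels the oscillating factor of $v$. Also $\bar\lambda_q^{-\beta}|y|\le C$. Hence the following choices satisfy (A3) and (A4).

If $s\le r$, take $\zeta(z)=z$ for both laws. Let $g_{[1]}=c\tau^su$, $g_{[q]}=cy$ and $\tilde g=0$. The nonzero coordinates of $Tg$ are $c^2\tau^su$ and $c^2\tau^s(zu-v)$, and both are invisible.

If $r<s$, take $\zeta=\tau^ru$ for the first law and $\zeta=0$ for the second. Then $T-\tilde T$ is invisible. Let $g_{[1]}=\tilde g_{[1]}=cz$ and $g_{[q]}=cy$. The only nonzero coordinate of $Tg-\tilde T\tilde g$ is $c^2\tau^r(zu-v)$, which is invisible.

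In each instance $\|g_{z_0}-\tilde g_{z_0}\|\ge c|y(z_0)|\ge c'\delta$. The two densities differ only when $r<s$. $\square$

### Proof of Proposition 3.1

Here $\sigma=\gamma=s$ and $\theta<s$. Define

$$
\begin{aligned}
(S_z\varphi)_{[2l]}&=\bar\lambda_l\varphi_{[l]}&&\text{for }l\notin\{2,2^3,2^5,\dots\},\\
(S_z\varphi)_{[2l+1]}&=z\bar\lambda_l\varphi_{[l]}-\bar\lambda_{2^l}\varphi_{[2^l]}&&\text{for odd }l,
\end{aligned}
$$

with all other coordinates zero. The density (14) is affine in $z$ and does not depend on $\tau$. Assumption (A2) follows block by block as in Case 3, using $\bar\lambda_{2l}\asymp\bar\lambda_l$.

Choose an odd $l$ such that $q=2^l$ satisfies $\bar\lambda_q\asymp\delta^{1/\beta}$. Then $l\asymp\log(1/\tau)$. With $y$ as in Case 3, let $g_{[l]}=c\tau^su$, $g_{[q]}=c\bar\lambda_ly$ and $\tilde g=0$. Since $\tau^s\bar\lambda_l^{-\beta}\to0$, (A3) and (A4) hold.

The nonzero coordinates of $Tg$ are $c^2\bar\lambda_l\tau^su$ and $c^2\bar\lambda_l\tau^s(zu-v)$, so $Tg$ is invisible. Finally,

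$$\|g_{z_0}\|\ge c'\bar\lambda_l\delta\asymp\tau^\theta\{\log(1/\tau)\}^{-a}.\qquad\square$$

### Proof of Theorem 3.2

**(i)** Now $\delta$ is given by (7), $\sigma=\gamma=s$, $\lambda\asymp\delta^{1/\beta}$ and $L\asymp J$. The tuning gives $\tau\le h_N\le h_n$ and

$$h_n^r\le C\lambda\delta,\qquad\tau^{s+k}h_N^{1-k}\le C\lambda\delta,\qquad\frac J{\lambda^2Nh_N}+\frac J{\lambda^2nh_n}\le C\delta^2. \tag{15}$$

By (3), the $l$th sample average in $\hat P$ has mean $\mathcal L_{U_l}(D)$. By (4), $\mathcal L_{U_l}(p)=\int U_lp$ for polynomials of degree less than $r$. Also $U_l^\sharp$ is $O(1/h_n)$ and is supported within $Ch_n$ of $z_0$. Taylor expansion therefore gives

$$\|E\hat P_z-D_z\|\le Ch_n^r\qquad(|z-z_0|\le Ch_n).$$

Let $\Xi_l$ be the centred $l$th average, and let $\|\cdot\|_F$ be the Frobenius norm. Since $f$ and the basis are bounded,

$$E\|\Xi_l\|_F^2\le\frac{CJ^2}{nh_n}\le C\lambda^2J\delta^2,\qquad E\|\Xi_l\varphi\|^2\le\frac{CJ\|\varphi\|^2}{nh_n}\quad(\varphi\in H_J). \tag{16}$$

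As $a\beta>1/2$, we have $J\delta^2\to0$. Hence (9) holds for $P=\hat P$ and $h=h_N$ with probability tending to one, uniformly over $\mathcal P$. We work on this event and condition on the validation sample.

By (3), the conditional mean of $\hat g$ is $\mathcal L_{\hat G}(Tg)$. By (A1) and Lemma A.2, its total conditional variance is at most

$$\frac{B^2\tau}N\sum_j\|\hat G^\sharp(\tau j)\|_F^2\le\frac{CJ}{\lambda^2Nh_N}\le C\delta^2.$$

With $\eta=\Pi_Jg$,

$$\mathcal L_{\hat G}(Tg)=\mathcal L_{\hat G}(\hat P\eta)+\mathcal L_{\hat G}\{(D-\hat P)\eta\}+\mathcal L_{\hat G}\{T(g-\eta)\}.$$

By (8), (11) and (15), the first term is $g_{z_0}+O(\delta)$. By (8) and (10), the third is $O(\delta)$. By (10), the norm of the second is at most

$$\frac C{\lambda h_N}\int_{|z-z_0|\le Ch_N}\|(D_z-\hat P_z)\eta_z\|\,dz.$$

By (15) and (16), this quantity has expectation at most $C\lambda^{-1}\{h_n^r+(J/nh_n)^{1/2}\}\le C\delta$. Markov's inequality proves (i).

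**(ii)** It suffices to prove the bound for each term of (7) separately. The third term follows from Theorem 3.1.

For the other two we use standard hypercube arguments (compare [2] and [4]), and we give the statistician the exact values of $Z$. Assouad's lemma [15, Theorem 2.12] states that if laws indexed by $\{0,1\}^J$ have Kullback–Leibler divergence at most $C$ between neighbours, then every estimator has maximal expected Hamming loss at least $Je^{-C}/4$.

Let $\delta$ now denote the term under consideration, and define $J,h_N,h_n$ from it as in (i). Let $T^0$ be given by (14) with $S_z=\Lambda$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For $\alpha\in\{0,1\}^J$ put

$$\Delta^\alpha_z=c\,\delta J^{-1/2}\chi\Big(\frac{z-z_0}h\Big)\sum_{j=1}^J\alpha_j\phi_{J+j}.$$

For $h\ge h_N$, these functions satisfy (A3) and (A4) with a small constant. Their supremum norm is $O(\delta J^{1/2})=o(1)$.

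*First term.* Take $h=h_N$, $T=T^0$ and $g=\Delta^\alpha$. The validation law does not depend on $\alpha$. The divergence between neighbouring primary samples is at most

$$CN\lambda^2\delta^2h_N/J\le CN\delta^{\nu+1/s}=C.$$

*Second term.* Take $h=h_n$ and

$$g^\alpha=\phi_2/4+\Delta^\alpha,\qquad T_z^\alpha\varphi=T^0\varphi-4\langle\varphi,\phi_2\rangle T^0\Delta_z^\alpha.$$

The density changes by $o(1)$ uniformly, and $(W,Z)$ remains uniform. The operator perturbation has norm $O(\lambda\delta)$, acts only on $\phi_2$, and has range in $H_{2J}$. Its $C^r$ norm is $O(\lambda\delta h_n^{-r})=O(1)$. Hence (A1)–(A4) hold.

Since $T^\alpha g^\alpha=T^0\phi_2/4$, the primary law does not depend on $\alpha$. The divergence between neighbouring validation samples is at most $Cn\lambda^2\delta^2h_n/J\le C$.

In both cases, project an arbitrary estimator on the convex hull of the targets. This does not increase its loss, and it bounds the squared loss by $C\delta^2$. By Assouad's lemma, the expected squared loss is at least $c\delta^2$ for some $\alpha$. For that $\alpha$, the loss exceeds $c'\delta$ with probability at least $c'$. $\square$
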